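# Packing Light Sporadic Real-Time Tasks: Nearly Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiprocessor partitioned packing problem asks for the minimum number of identical processors onto which a set of sporadic real-time tasks can be partitioned so that all deadlines are met. For tasks of density at most $\gamma<1$, Chen, Bansal, Chakraborty, and von der Brüggen (ISAAC 2018) proved an asymptotic approximation factor of $\frac{2}{1-\gamma}$. This paper shows how far that factor can be improved.

For every sufficiently small fixed $\gamma$, no polynomial-time algorithm has an asymptotic factor below $1+\gamma-O(\gamma^2\log\frac1\gamma)$ unless $\mathcal P=\mathcal{NP}$, or below $1+\gamma-84\gamma^2$ unless $\mathcal{NP}=\mathcal{ZPP}$. These bounds hold for almost identical constrained-deadline tasks, encoded in binary, whose deadlines are arbitrarily close to their periods. Conversely, for every fixed $\gamma<1$ and $\epsilon>0$, we give a polynomial-time algorithm with asymptotic factor $\min\{2,\frac1{1-\gamma}\}+\epsilon$ for arbitrary deadlines. Hence, unless $\mathcal P=\mathcal{NP}$, the best possible asymptotic factor is $1+\gamma+o(\gamma)$ as $\gamma\to0$.

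## 1 Introduction

A sporadic task $\tau_i$ releases an unbounded sequence of jobs at least $T_i$ time units apart. Each job needs up to $C_i$ units of execution within $D_i$ time units of its release. A task set has *implicit deadlines* if $D_i=T_i$ for all tasks, *constrained deadlines* if $D_i\le T_i$ for all tasks, and *arbitrary deadlines* if no relation is imposed. Under *partitioned scheduling*, every task is bound to one processor. Each processor can then run preemptive earliest-deadline-first (EDF) scheduling, which is optimal on a uniprocessor [17].

Finding a feasible partition is intractable, so approximation algorithms are given either faster processors or more processors. With faster processors, Chen and Chakraborty [7] obtained a polynomial-time approximation scheme (PTAS) when the ratio $D_{\max}/D_{\min}$ of the relative deadlines is constant. Bansal et al. [1] obtained a quasi-polynomial-time scheme when this ratio is polynomially bounded.

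Minimizing the number of unit-speed processors is the *multiprocessor partitioned packing problem*. For implicit deadlines it is bin packing, which has an asymptotic PTAS (APTAS) [10]. Chen, Bansal, Chakraborty, and von der Brüggen [6] studied the other cases in terms of two parameters:

- an upper bound $\gamma$ on the *densities* $C_i/\min\{D_i,T_i\}$, and
- an upper bound $\lambda\ge1$ on the ratios $T_i/D_i$.

They gave a $2\lambda$-approximation, and they showed that the deadline-monotonic partitioning of Baruah and Fisher [2] has asymptotic factor $\frac2{1-\gamma}$. They also ruled out an APTAS for constrained deadlines unless $\mathcal P=\mathcal{NP}$, extending a result for arbitrary deadlines in [7].

These results leave a wide gap for light tasks, i.e., for small $\gamma$. Both upper bounds are at least $2$. The hard instances in [6] have densities near $1/4$ and $\lambda$ near $1.44$, so they give no lower bound for small $\gamma$ or for $\lambda$ close to $1$. For the underlying two-dimensional vector packing problem, Ray [18] later proved an explicit lower bound of $600/599$, and a bound of $1+\Omega(\delta^2)$ when each vector has at most one coordinate above $\delta$. Both of his constructions contain large vectors, which do not translate into light tasks.

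| Task sets | Achievable asymptotic factor | Lower bound |
|---|---|---|
| implicit deadlines | $1+\epsilon$ [10] | |
| $T_i/D_i\le\lambda$ | $2\lambda$ [6] | no APTAS for $\lambda\ge1.45$ [6]; one constant $\rho_0>1$ for all $\lambda>1$ ♯ |
| density at most $\gamma<1$ | $\frac2{1-\gamma}$ [6]; $\min\{2,\frac1{1-\gamma}\}+\epsilon$ for fixed $\gamma$ ♯ | for small $\gamma$: $1+\gamma-O(\gamma^2\log\frac1\gamma)$ ♯ and $1+\gamma-84\gamma^2$ ♯† |

**Table 1.** Bounds for the packing problem. New results carry a ♯. The bound marked † assumes $\mathcal{NP}\ne\mathcal{ZPP}$, and the other lower bounds assume $\mathcal P\ne\mathcal{NP}$.

**Our Contributions.** Our main result is the lower bound for light tasks in Section 5. We show that every $k$-uniform hypergraph can be represented by almost identical tasks of density about $1/k$, such that $k$ tasks fit on a processor exactly when they form an edge. Hardness of hypergraph matching then gives the lower bounds in Table 1. These bounds do not weaken as $\lambda$ approaches $1$, although there is an APTAS at $\lambda=1$.

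Sections 3 and 4 show that the lower bound is tight to first order in $\gamma$. In Section 3, we determine how many extra processors are needed when all processors are slowed down slightly. In Section 4, we give a polynomial-time scheme that uses slightly more and slightly faster processors, with no restriction on $D_{\max}/D_{\min}$. Together they halve the factor of [6], up to $\epsilon$, and cap it at $2+\epsilon$ for every fixed $\gamma<1$.

## 2 System Model

### 2.1 Task and Platform Model

The input is a set $\mathbf T$ of $N$ independent sporadic tasks $\tau_i=(C_i,T_i,D_i)$. The parameters are positive rationals encoded in binary, and all densities are at most $1$. The utilization of $\tau_i$ is $u_i=C_i/T_i$. For a task set $\mathbf S$, let
$$U(\mathbf S)=\sum_{\tau_i\in\mathbf S}u_i,\qquad C(\mathbf S,t)=\sum_{\tau_i\in\mathbf S:\,D_i\le t}C_i .$$
The processors are identical and run preemptive EDF.

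### 2.2 Demand Bound Function

The demand bound function of $\tau_i$ is
$$\mathrm{dbf}(\tau_i,t)=\max\Big\{0,\Big\lfloor\frac{t-D_i}{T_i}\Big\rfloor+1\Big\}\,C_i .$$
We write $\mathrm{dbf}(\mathbf S,t)$ for its sum over $\mathbf S$, and $\mathrm{load}(\mathbf S)=\sup_{t>0}\mathrm{dbf}(\mathbf S,t)/t$. A set is feasible on a processor of speed $s$ if and only if its load is at most $s$ [3]. For $t\ge D_i$,
$$\max\{C_i,\;u_i(t-D_i)\}\le \mathrm{dbf}(\tau_i,t)\le C_i+u_i(t-D_i).\tag{1}$$
Consequently, $U(\mathbf S)\le\mathrm{load}(\mathbf S)$ and $C(\mathbf S,t)\le \mathrm{load}(\mathbf S)\,t$. Moreover, a task of density at most $\gamma$ has $\mathrm{dbf}(\tau_i,t)\le\gamma t$.

### 2.3 Problem Definition

Let $M^*_s$ be the minimum number of sets of load at most $s$ into which $\mathbf T$ can be partitioned. The packing problem asks for a partition attaining $M^*=M_1^*$. An algorithm has *asymptotic factor* $\rho$ if it always finds a feasible partition on at most $\rho M^*+\alpha$ processors, for a constant $\alpha$. When $\gamma$ and $\epsilon$ are fixed, both $\alpha$ and the degree of the running time may depend on them.

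We dispose of small leftover sets with a variant of the $\frac{2}{1-\gamma}$ bound in [6].

**Lemma 1.** *Let all densities in $\mathbf X$ be at most $\gamma$, and let $s>\gamma$. If $U(\mathbf X)\le\Lambda$ and $C(\mathbf X,t)\le\Lambda t$ for all $t>0$, then $\mathbf X$ can be partitioned into $\lceil 2\Lambda/(s-\gamma)\rceil$ sets of load at most $s$.*

**Proof.** Take the tasks in deadline order, and add $\tau_j$ to the set $\mathbf S$ that minimizes $C(\mathbf S,D_j)/D_j+U(\mathbf S)$. By averaging, this minimum is at most $s-\gamma$.

Consider a final set and a time $t$ at which its demand is positive. Let $\tau_j$ be its last task with $D_j\le t$. By (1), the earlier tasks demand at most $(s-\gamma)t$, and $\tau_j$ demands at most $\gamma t$. ∎

## 3 Packing on Slightly Slower Processors

For tasks of density $1$, an arbitrarily small change of speed can change the required number of processors from $1$ to $N$ [6]. A density bound limits this effect.

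**Theorem 2.** *Let $0<\gamma<1$, $k=\lceil1/\gamma\rceil$, and $\epsilon>0$. There are a rational $\theta\in(0,1-\gamma)$ and a constant $\alpha$ such that every task set with densities at most $\gamma$ satisfies*
$$M^*_{1-\theta}\le\Big(\frac k{k-1}+\epsilon\Big)M^*+\alpha .$$

**Proof.** On each processor of an optimal partition, we find $k$ disjoint subsets such that removing any one of them, together with a small leftover set, creates slack at all times. We then form groups of $k-1$ similar processors. Each member of a group gives up one subset, and these subsets share one new processor. The full proof is in the Appendix. ∎

The factor $\frac{k}{k-1}$ cannot be reduced. Tasks with $C_i=1$ and $D_i=T_i=k$ fit $k$ to a processor at unit speed, but at most $k-1$ to a processor at any lower speed.

## 4 Approximation for Bounded Densities

**Theorem 3.** *For every fixed $\epsilon>0$, a task set with arbitrary deadlines can be partitioned in polynomial time into at most $(1+\epsilon)M^*+O(1)$ sets of load at most $1+\epsilon$.*

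**Proof.** Tasks with very different deadlines interact essentially only through their utilization. We rearrange an optimal partition so that the growth of utilization along the deadline axis follows one of a constant number of profiles on every processor. The algorithm enumerates the profiles and assigns tasks to them by dynamic programming. The full proof is in the Appendix. ∎

**Theorem 4.** *Fix $0<\gamma<1$ and $\epsilon>0$, and let $k=\lceil1/\gamma\rceil$. For arbitrary-deadline task sets with densities at most $\gamma$, the packing problem has a polynomial-time algorithm with asymptotic factor*
$$\frac k{k-1}+\epsilon\;\le\;\min\Big\{2,\frac1{1-\gamma}\Big\}+\epsilon .$$

**Proof.** Assume $\epsilon\le1$, and take $\theta$ from Theorem 2 with accuracy $\epsilon/4$. Divide all execution times by $1-\theta$. The new task set has densities at most $1$ and optimum $M^*_{1-\theta}$. Apply Theorem 3 to it with accuracy $\min\{\theta,\epsilon/4\}$.

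With the original execution times, every resulting set has load at most $(1+\theta)(1-\theta)<1$. The number of sets is at most
$$\Big(1+\frac\epsilon4\Big)\Big(\frac k{k-1}+\frac\epsilon4\Big)M^*+O(1)\le\Big(\frac k{k-1}+\epsilon\Big)M^*+O(1).$$
The inequality in the statement follows from $k\ge2$ and $k\ge1/\gamma$. ∎

## 5 Hardness of Approximation for Light Tasks

### 5.1 Hypergraphs and the Packing Problem

Arithmetic relations between periods underlie the hardness of the uniprocessor EDF test [8, 9]. We use such relations to prescribe the outcome of the test for all subsets of a task set at once. Each individual test in our construction is easy.

**Theorem 5.** *Fix an integer $k\ge2$ and a rational $\sigma\in(0,1)$. Given a $k$-uniform hypergraph $(V,E)$ with $|V|\ge k$, one can construct in polynomial time a task $\tau_v$ for every $v\in V$ such that:*

1. *$1-\sigma\le D_v<T_v\le1$ for all $v$;*
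2. *all tasks have the same utilization, which lies in $[\frac{1-\sigma}k,\frac1k)$;*
3. *$\{\tau_v:v\in S\}$ is feasible on one processor if and only if $|S|<k$ or $S\in E$.*

**Proof.** We first construct integer periods and rescale at the end. Let $R=k\binom{|V|}k$ and $J=\lceil2R^2/\sigma\rceil$, and define
$$p_j=1+(J+j)\,R!\quad(1\le j\le R),\qquad P=\prod_{j=1}^Rp_j .$$
These numbers have polynomially many bits. The $p_j$ are pairwise coprime: a prime dividing two of them divides $(j-j')R!$, hence divides $R!$, and so cannot divide $p_j$.

For each $k$-subset $F\subseteq V$ and each $v\in F$, choose $p(F,v)\in\{p_1,\dots,p_R\}$ as follows:

- different subsets $F$ use different numbers;
- if $F\in E$, its $k$ vertices receive $k$ distinct numbers;
- if $F\notin E$, its $k$ vertices all receive the same number.

Let $n_v=\prod_{F\ni v}p(F,v)$ and $T_v=P/n_v$. For a $k$-subset $S$, a number $p_j$ is a factor of all $n_v$ with $v\in S$ exactly when $S\notin E$ and $p_j$ is the number of $S$. Since $\operatorname{lcm}_{v\in S}T_v=P/\gcd_{v\in S}n_v$, we get
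$$\operatorname{lcm}_{v\in S}T_v=P\ \text{ if }S\in E,\qquad \operatorname{lcm}_{v\in S}T_v<P\ \text{ if }S\notin E.\tag{2}$$
Now set
$$g=\frac\sigma{4k},\qquad u=\frac{1-g/P}k,\qquad C_v=uT_v,\qquad D_v=T_v-g .$$
Note that $g<u$ and $(k+1)u>1$, so more than $k$ tasks are infeasible. Each density is at most $u/(1-g)\le1/(k-1)$, so fewer than $k$ tasks are feasible.

Let $|S|=k$. We have $\mathrm{dbf}(\tau_v,t)=uT_v\lfloor(t+g)/T_v\rfloor$. It therefore suffices to test the times $t=x-g$ for positive integers $x$. At such a time,
$$\sum_{v\in S}\mathrm{dbf}(\tau_v,t)-t\;=\;g\Big(1-\frac xP\Big)-u\sum_{v\in S}(x\bmod T_v).$$
If some residue is nonzero, the right-hand side is less than $g-u<0$. If all residues are zero, it is positive exactly when $x<P$. Thus $S$ is infeasible if and only if its periods have a positive common multiple below $P$. By (2), property 3 holds.

Every $n_v$ has the same number of factors $p_j$, and this number is at most $R$. The ratio of any two factors is at least $1-R/J$. Hence the ratio of any two periods is at least $(1-R/J)^R\ge1-\sigma/2$. Also, $D_v\ge(1-g)T_v$. Dividing all parameters by the largest period gives property 1 and preserves properties 2 and 3. ∎

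### 5.2 Hardness of Almost Perfect Matchings

We need hypergraphs for which it is hard to tell an almost perfect matching from only very small matchings. The order of the constants matters, because the uncovered fraction must be much smaller than $1/k$.

Part (a) below is the construction of Hazan, Safra, and Schwartz [12]. Part (b) uses the gadget of Lee, Svensson, and Thiery [16] and adapts their random sparsification, which follows [15]. We regroup constraints instead of sampling them, so that the uncovered fraction can be chosen independently of $k$. We prove both parts in the form needed here.

**Lemma 6.** *There is an absolute constant $c$ such that the following holds for every sufficiently large $k$ and every $\epsilon>0$. There are polynomial-time reductions from SAT to $k$-uniform hypergraphs on $kn$ vertices, in which a satisfiable formula always yields a matching of size at least $(1-\epsilon)n$. For an unsatisfiable formula, every matching has size at most*

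- *(a) $cn\ln k/k$, for a deterministic reduction;*
- *(b) $84n/k$ with probability at least $1/2$, for a randomized reduction.*

**Proof.** We use Håstad's theorem [11], in the bounded-occurrence form used in [12]. Fix a prime $q$ and $\epsilon'>0$. Consider systems of linear equations over $\mathbb F_q$ with three distinct variables per equation and a bounded number of occurrences per variable. It is $\mathcal{NP}$-hard to distinguish systems in which a $1-\epsilon'$ fraction of the equations can be satisfied from those in which at most a $1/q+\epsilon'$ fraction can. We take $\epsilon'=\min\{\epsilon/2,1/(3q)\}$.

Both reductions turn $n$ constraints, each on $r$ distinct variables, into a hypergraph. A variable $x$ with $t_x$ occurrences gets a *gadget* with $dt_x$ vertices, where $rd<k$. For each occurrence $o$ and each value $a\in\mathbb F_q$, the gadget has a $d$-set $e(o,a)$. For every fixed $a$, these sets partition the gadget.

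Each constraint also gets $k-rd$ private vertices. For each satisfying assignment of a constraint, we create an edge consisting of its private vertices and the $r$ corresponding sets $e(o,a)$. There are $kn$ vertices in total. An assignment satisfying $\ell$ constraints gives a matching of size $\ell$, and a matching has at most one edge per constraint. It remains to choose the gadgets and to treat unsatisfiable formulas.

*(a)* Let $r=3$ and $d=\lceil7q\ln q\rceil$, where $q$ is the largest prime with $3d<k$. By Bertrand's postulate, $q=\Omega(k/\ln k)$. The constraints are the equations, each repeated $q$ times.

For a variable with $t$ occurrences, let $h=t/q$ and use the vertex set $[d]\times[t]$. Put $e(o,a)=\{(j,\pi_{a,j}(o)):j\in[d]\}$, where the $\pi_{a,j}$ are independent random permutations of $[t]$. Call two families of $h$ pairs $(o,a)$ *bad* if they have no value $a$ in common and their $2h$ sets are pairwise disjoint.

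If the sets of the first family are disjoint, they occupy a $1/q$ fraction of each row. The second family then avoids them with probability at most $(1-1/q)^{hd}$. The expected number of bad pairs of families is thus at most
$$\binom{qt}h^2e^{-hd/q}\le\big(e^2q^4\cdot q^{-7}\big)^h<1 .$$
As $t$ is bounded, exhaustive search finds a gadget with no bad pair.

In this gadget, all but fewer than $3h$ members of any disjoint family share one value. Indeed, if some value occurs at least $h$ times, then fewer than $h$ members have other values. If no value does and there are at least $3h$ members, the values can be split into two parts with at least $h$ members each, which gives a bad pair.

Given a matching, assign this shared value to each variable. At most $\sum_x3t_x/q=9n/q$ edges disagree with the assignment. The other edges belong to satisfied equations, of which there are at most $2n/q$. The matching therefore has size at most $11n/q=O(n\ln k/k)$.

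*(b)* Let $r=6$ and $d=q$, where $q$ is a prime with $k/12\le q<k/6$. Take two copies of the system on disjoint variables. For every pair of equations, one from each copy, form their conjunction. Either a $1-\epsilon$ fraction of these constraints can be satisfied, or at most a $2/q^2$ fraction can.

Let $W$ be the number of variables. Repeat every constraint the same number of times, a multiple of $q$, so that the total number $n$ satisfies $q^{n/q}\ge2(n+1)^{qW}$. Polynomially many repetitions suffice.

The gadget of $x$ consists of $t_x/q$ copies of the plane $\mathbb F_q^2$. Choose a uniformly random bijection from the occurrences of $x$ to the pairs (plane, $b\in\mathbb F_q$), independently for each variable. The set $e(o,a)$ is the line $\{(z,az+b):z\in\mathbb F_q\}$ in the plane of $o$.

Lines of different slopes intersect, so a matching uses at most one slope in each plane. A matching of size $\ell$ thus gives a labeling of the $6n/q$ planes by values, such that at least $\ell$ constraints are satisfied when every occurrence takes the label of its plane.

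Fix a labeling before the bijections are drawn. The values at the occurrences of $x$ then form a uniformly random sequence with prescribed frequencies. Equivalently, draw the values independently according to those frequencies, and condition on obtaining exactly those frequencies. This event has probability at least $(n+1)^{-q}$, since it is the most likely of at most $(n+1)^q$ frequency vectors.

Without the conditioning, the constraints are satisfied independently. The variables within a constraint are distinct, so the expected number $\mu$ of satisfied constraints equals that under a random assignment to the variables. Hence $\mu\le2n/q^2$. For $h=7n/q$, the probability that at least $h$ constraints are satisfied is at most $(e\mu/h)^h\le q^{-h}$.

Restoring the conditioning and summing over all labelings, a matching of size $h$ exists with probability at most
$$q^{6n/q}\,(n+1)^{qW}\,q^{-7n/q}\le\tfrac12 .$$
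Finally, $h\le84n/k$. ∎

### 5.3 The Lower Bound

**Theorem 7.** *There are absolute constants $c,\gamma_0>0$ such that the following holds for all fixed $\gamma\in(0,\gamma_0]$ and $\lambda>1$. Consider constrained-deadline task sets with equal utilizations, densities at most $\gamma$, and $\max_iT_i\le\lambda\min_iD_i$. On these task sets, no polynomial-time algorithm for the packing problem has an asymptotic factor below*

- *(a) $1+\gamma-c\gamma^2\ln\frac1\gamma$, unless $\mathcal P=\mathcal{NP}$;*
- *(b) $1+\gamma-84\gamma^2$, unless $\mathcal{NP}=\mathcal{ZPP}$.*

**Proof.** Let $k=\lfloor1/\gamma\rfloor+1$, so that $\frac1k<\gamma\le\frac1{k-1}$. Choose $\sigma$ such that $\frac1{k(1-\sigma)}\le\gamma$ and $\frac1{1-\sigma}\le\lambda$. Apply Theorem 5 to a hypergraph from Lemma 6. The resulting task set satisfies all the restrictions in the statement.

The processors that hold $k$ tasks form a matching, and the remaining tasks can be packed arbitrarily, $k-1$ to a processor. If $\nu$ is the size of a maximum matching, then
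$$M^*=\Big\lceil\frac{kn-\nu}{k-1}\Big\rceil=\Big\lceil n+\frac{n-\nu}{k-1}\Big\rceil .$$
For a satisfiable formula, $M^*\le(1+\epsilon)n+1$.

Let $\beta=c\gamma\ln\frac1\gamma$ in case (a) and $\beta=84\gamma$ in case (b). For sufficiently small $\gamma_0$, we have $\beta<1$, and an unsatisfiable formula gives $\nu\le\beta n$. In case (b) this holds with probability at least $1/2$. It implies $M^*\ge(1+\gamma-\beta\gamma)n$.

Suppose that an algorithm uses at most $\rho M^*+\alpha$ processors, where $\rho<1+\gamma-\beta\gamma$. Choose $\epsilon$ small, and make $n$ large by taking disjoint copies of the hypergraph, so that
$$\rho\big((1+\epsilon)n+1\big)+\alpha<(1+\gamma-\beta\gamma)n .$$
The number of processors used then separates the two cases. In case (a), this gives $\mathcal P=\mathcal{NP}$. In case (b), satisfiable formulas are never rejected, so $\mathcal{NP}\subseteq\mathrm{co}\mathcal{RP}$, which implies $\mathcal{NP}=\mathcal{ZPP}$. ∎

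Fixing one sufficiently small $\gamma$ in part (a) shows that the factor $2\lambda$ of [6] cannot be replaced by any function that tends to $1$ as $\lambda\to1$.

**Corollary 8.** *There is a constant $\rho_0>1$ such that, for every $\lambda>1$, packing tasks with $D_i\le T_i\le\lambda D_i$ has no polynomial-time algorithm with asymptotic factor below $\rho_0$, unless $\mathcal P=\mathcal{NP}$.*

## 6 Concluding Remarks

For tasks of density at most $\gamma$, Theorems 4 and 7 show that the best asymptotic factor achievable in polynomial time is $1+\gamma+o(\gamma)$ as $\gamma\to0$, unless $\mathcal P=\mathcal{NP}$. Unless $\mathcal{NP}=\mathcal{ZPP}$, it is $1+\gamma\pm O(\gamma^2)$.

We have not determined the exact threshold for any particular $\gamma$, and the upper bound does not cover densities arbitrarily close to $1$. The algorithm only serves to locate the threshold, as its running time and additive constant are far too large for practical use. The reduction uses numbers with polynomially many bits, so it does not exclude better factors in pseudo-polynomial time.

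## Appendix

### Proofs related to Section 3

**Proof of Theorem 2.** Let $\mathbf T_1,\dots,\mathbf T_m$ be a feasible partition with $m=M^*$. Since $(k-1)\gamma<1$, we can choose a rational $\eta>0$ with
$$(k-1)\gamma+6k\eta\le1\qquad\text{and}\qquad 32\eta\le\epsilon(1-\gamma).$$
Set $\theta=\eta^3/16$. In particular, $\theta\le(1-\gamma)/2$.

The *activation time* of $\tau_i$ is $a_i=D_i$ if $T_i\ge\eta D_i$, and $a_i=(1+\eta)D_i$ otherwise. The task is *active* at $t$ if $a_i\le t$. We have
$$\mathrm{dbf}(\tau_i,t)\ge\tfrac12\eta u_it\quad(t\ge a_i),\qquad \mathrm{dbf}(\tau_i,t)\le2\eta u_it\quad(t<a_i).\tag{3}$$
The first bound follows from (1), using $u_i(t-D_i)$ if $t\ge(1+\eta)D_i$ and $C_i\ge\eta u_iD_i$ otherwise. For the second, positive demand before $a_i$ requires $T_i<\eta D_i$ and $0\le t-D_i<\eta D_i$, and we use the upper bound in (1).

**Step 1: a leftover set for small utilizations.** Call $\tau_i$ *thin* if $u_i\le\eta^2/4$, and *thick* otherwise. Order the thin tasks of $\mathbf T_p$ by activation time. Let $\mathbf P_p$ be the shortest prefix with utilization at least $\eta$, and let $t_p$ be its last activation time. If there is no such prefix, let $\mathbf P_p$ contain all thin tasks of $\mathbf T_p$, and let $t_p=\infty$. In both cases, $U(\mathbf P_p)\le2\eta$.

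We use the following rounding theorem [4, 14]. If a nonnegative matrix $A$ has column sums at most $2$, then every vector $x$ with entries in $[0,1]$ has a $0/1$ rounding $z$ with $\|A(x-z)\|_\infty\le2$.

Take a column for each task in $\bigcup_p\mathbf P_p$, and let all entries of $x$ equal $\eta$. For each processor $p$, take a row with entries $4u_i/\eta^2$ on $\mathbf P_p$. For each integer $w$, take a row with entries $C_i/2^{w+1}$ on the tasks with $D_i\in[2^w,2^{w+1})$. A row of the second kind sums to at most $m$.

Let $\mathbf Q$ be the set selected by $z$. Its tasks with deadlines in $[2^w,2^{w+1})$ have total execution time at most $(\eta m+2)2^{w+1}$. Summing over $w$, and using the processor rows, we obtain
$$C(\mathbf Q,t)\le4(\eta m+2)t,\qquad U(\mathbf Q\cap\mathbf P_p)\ge\eta^2/2\ \text{ if }t_p<\infty.\tag{4}$$

**Step 2: $k$ ways to create slack.** On processor $p$, start with $k$ empty, open *classes* $\mathbf R_{p,1},\dots,\mathbf R_{p,k}$. The *mass* of a class is the total execution time of its thin tasks. Scan the thick tasks of $\mathbf T_p$ and the tasks of $\mathbf P_p$ in order of activation. For each scanned task $\tau_i$, consider an open class of least mass, if there is one.

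- If $\tau_i$ is thick, add it to this class and close the class. We call $a_i$ the *closing time* of the class.
- If $\tau_i$ is thin, add it to this class provided that the mass is at most $\eta a_i$.

In all other cases, the task stays unclassified. Let $c_j(t)$ be the mass of $\mathbf R_{p,j}$ after the tasks active at $t$ have been scanned. Considering the last thin task added shows that $c_j(t)\le(\gamma+\eta)t$.

Let $\mathbf A\subseteq\mathbf T_p$ be a set whose thin tasks active at $t$ all lie in $\mathbf P_p$. By (3), its inactive tasks demand at most $2\eta t$. By (1) and $U(\mathbf P_p)\le 2\eta$,
$$\mathrm{dbf}(\mathbf A,t)\le4\eta t+\sum_{\substack{\tau_i\in\mathbf A\\ \text{active, thin}}}C_i+\sum_{\substack{\tau_i\in\mathbf A\\ \text{active, thick}}}\gamma t.\tag{5}$$

We claim that, for all $p$, $j$, and $t$,
$$\mathrm{dbf}\big(\mathbf T_p\setminus(\mathbf Q\cup\mathbf R_{p,j}),t\big)\le(1-2\theta)t.\tag{6}$$
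By (3) and (4), the removed tasks demand at least $\eta^3t/8=2\theta t$ in each of the following cases: $t\ge t_p$; the class $\mathbf R_{p,j}$ contains an active thick task; or $c_j(t)\ge\eta^2t$. Then (6) follows from the feasibility of $\mathbf T_p$.

Suppose that none of these cases occurs. Since $t<t_p$, inequality (5) applies to all of $\mathbf T_p$. Class $j$ is open and has mass below $\eta^2t$ throughout the scan of the active tasks. This has two consequences.

- Every active thick task entered a class of mass below $\eta^2t$. Hence each of the other $k-1$ classes contributes at most $(\gamma+\eta)t$ to the sums in (5).
- Every unclassified active thin task has $D_i\le a_i<\eta t$. These tasks contribute at most $C(\mathbf T_p,\eta t)\le\eta t$.

Class $j$ itself contributes at most $\eta t$. Thus $\mathrm{dbf}(\mathbf T_p,t)\le((k-1)\gamma+(k+5)\eta)t\le(1-2\theta)t$, which proves (6).

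**Step 3: a leftover set for rare closing times.** Call an interval $[2^w,2^{w+1})$ *crowded* if it contains the closing times of more than $\eta^2m$ of the $km$ classes. At most $k/\eta^2$ intervals are crowded.

For every class whose closing time $a$ lies in an uncrowded interval, put its thin tasks with deadline at least $\eta a$ into a set $\mathbf Q'$. All thin tasks of this class have deadline at most $a$. The class therefore contributes at most $a$ to $C(\mathbf Q',t)$, and it contributes nothing if $a>t/\eta$. Summing over the uncrowded intervals gives $C(\mathbf Q',t)\le\eta^2m\cdot4t/\eta=4\eta mt$.

Let $\mathbf X=\mathbf Q\cup\mathbf Q'$. Then $U(\mathbf X)\le2\eta m$ and $C(\mathbf X,t)\le8(\eta m+1)t$. By Lemma 1, $\mathbf X$ fits on $\epsilon m+O(1)$ processors of speed $1-\theta$.

Write $\mathbf R'_{p,j}=\mathbf R_{p,j}\setminus\mathbf X$. Let $Z$ be the union of the intervals $[2^w,2^{w+1}/\eta]$ over all crowded $[2^w,2^{w+1})$. We claim that
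$$\mathrm{dbf}(\mathbf R'_{p,j},t)\le(\gamma+5\eta)t\qquad\text{for }t\notin Z.\tag{7}$$
If the class has no active thick task, this follows from (5) and the bound on $c_j(t)$. Otherwise, it has a closing time $a\le t$. If $a$ lies in an uncrowded interval, the remaining mass is at most $\eta a\le\eta t$. If $a$ lies in a crowded interval, then $t>a/\eta$, and the mass is at most $a<\eta t$. In both cases, (5) gives (7).

**Step 4: grouping the processors.** Choose a set $G$ of times such that every $t\in Z$ has some $g\in G$ with $t\le g\le(1+\theta/2)t$. The size of $G$ can be bounded in terms of $k$ and $\eta$. The *type* of processor $p$ is the list of the values $\mathrm{dbf}(\mathbf R'_{p,j},g)/g$, for $j\le k$ and $g\in G$, rounded up to multiples of $\theta/(2k)$. There are $O(1)$ types.

Divide the processors of each type into groups of $k-1$, with at most one smaller group. For a group $p_1,\dots,p_r$, move $\mathbf Y=\bigcup_{j\le r}\mathbf R'_{p_j,j}$ to one new processor. By (6), every old processor now has load at most $1-2\theta$.

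For $t\notin Z$, inequality (7) gives $\mathrm{dbf}(\mathbf Y,t)\le(k-1)(\gamma+5\eta)t\le(1-\theta)t$. For $t\in Z$, take $g\in G$ as above. The sets $\mathbf R'_{p_1,j}$ with $j\le r\le k-1$ are disjoint subsets of $\mathbf T_{p_1}\setminus(\mathbf Q\cup\mathbf R_{p_1,k})$. Equality of types and (6) give
$$\mathrm{dbf}(\mathbf Y,t)\le\sum_{j\le r}\mathrm{dbf}(\mathbf R'_{p_1,j},g)+\frac{\theta g}2\le\Big(1-\frac{3\theta}2\Big)g\le(1-\theta)t .$$
In total, we have used $m+\frac m{k-1}+\epsilon m+O(1)$ processors of speed $1-\theta$. ∎

### Proofs related to Section 4

The proof of Theorem 3 uses shifting [13] and an argument in the style of linear grouping [10]. The representation of demand bound functions by vectors is from [7], and dynamic programming over deadline scales was used in [1].

Choose $\delta\le\epsilon/17$ such that $1/\delta\ge18$ is an even integer. Let $L=1/\delta^2$ and $\Gamma=1+7\delta$. Below, "constant" means depending only on $\delta$.

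*Band* $b\in\mathbb Z$ is the interval $[\delta^{-b},\delta^{-b-1})$. For a *shift* $\phi\in\{0,\dots,L-1\}$, deleting the bands $b\equiv\phi\pmod L$ leaves intervals of $L-1$ bands each, called *blocks*. A *piece* is a nonempty set of tasks with deadlines in one block. A *chain* is a sequence of pieces $\mathbf Q_1,\mathbf Q_2,\dots$ in strictly increasing blocks of one shift. Its *height* is
$$\max_j\big(U(\mathbf Q_1\cup\dots\cup\mathbf Q_{j-1})+\mathrm{load}(\mathbf Q_j)\big).$$

**Lemma 9.** *A chain of height $H$ and load $\ell$ satisfies $(1-\delta)H\le\ell\le H/(1-\delta)$.*

**Proof.** If $\mathrm{dbf}(\mathbf Q_j,t)>0$, all deadlines in the earlier pieces are at most $\delta t$. Let $U$ be the utilization of those pieces. By (1), their demand at $t$ lies between $(1-\delta)Ut$ and $Ut+\ell\delta t$. The lower estimate gives the first inequality. The upper estimate, applied to the last piece with positive demand at $t$, gives $\ell\le H+\delta\ell$. ∎

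A *profile* consists of a shift and a division of its blocks into consecutive *stages*, subject to the following rules.

- Every boundary between stages is the left endpoint of a block containing an input deadline.
- Each stage has a *level* $x\ge0$ and a *budget* $y>0$. Both are multiples of $\delta^2$, and $x+y\le\Gamma$. The next stage, if any, has level $x+y$.
- Each stage is labeled *big* or *small*, and small stages have $y\le2\delta$.

A profile has at most $2/\delta^2$ stages, so there are polynomially many profiles. A *plan* is a list of profiles $\pi$ with multiplicities $n_\pi\in\{1,\dots,N\}$. Its *size* is $\sum_\pi n_\pi$.

A *$\zeta$-realization* of a plan assigns every task to a profile and divides the tasks of each profile $\pi$ into pieces for its shift. In every stage of $\pi$, with level $x$ and budget $y$, it must satisfy the following conditions.

- **(R1)** Every piece has load at most $\Gamma-x+\zeta$ and utilization at most $y+\zeta$.
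- **(R2)** If the stage is big, it has at most $n_\pi$ pieces.
- **(R3)** If the stage is small, it has at most $n_\pi$ pieces in each block, and its total utilization is at most $n_\pi y+\zeta$.

**Lemma 10.** *Some plan with a constant number of profiles and size at most $(1+14\delta)M^*+O(1)$ has a $0$-realization.*

**Proof.** *Forming chains.* Number the processors of an optimal partition $1,\dots,m$. For an offset $r$, give processor $p$ the shift $(p+r)\bmod L$, and remove its tasks with deadlines in deleted bands. Each task is removed for exactly one of the $L$ offsets. For some offset, the removed set $\mathbf X$ therefore has $U(\mathbf X)\le m/L$. Each band is deleted on at most $\lceil m/L\rceil$ processors, so a geometric sum gives $C(\mathbf X,t)\le3\lceil m/L\rceil t$.

Lemma 1, with $\gamma=1$, partitions $\mathbf X$ into $6\delta m+O(1)$ sets of load at most $1+\delta$. Split each set by the parity of the bands. Since $L$ is even, each part forms a chain for shift $0$ or $1$. We now have at most $(1+12\delta)m+O(1)$ nonempty chains. By Lemma 9, their heights, and hence their utilizations, are at most $1+3\delta$.

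*Forming segments.* Cut each chain into *segments*. A piece of utilization greater than $\delta$ forms a big segment by itself. Each maximal run of other pieces is cut into small segments, by ending a segment as soon as its utilization exceeds $\delta$. Small segments have utilization at most $2\delta$.

Fewer than $2/\delta$ segments of a chain have utilization above $\delta$. Every other segment precedes a big segment or ends the chain. Hence a chain has at most $4/\delta$ segments.

The budget $y$ of a segment is its utilization rounded up to a multiple of $\delta^2$. Its level $x$ is the sum of the budgets before it. The rounding adds at most $4\delta$ per chain. Thus $x+y\le\Gamma$, and every piece of the segment has load at most $\Gamma-x$. Levels and budgets stay fixed from now on.

*Reconnecting the segments.* A *junction* is a pair of consecutive segments of a chain. Its level is the level of the second segment. Its *time* is the left endpoint of the block in which the second segment begins. For each shift and level, sort the junctions by time and divide them into consecutive groups of $\lceil\delta^5m\rceil$. The last group may be smaller.

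Break all junctions. For $h\ge2$, attach the second segment of the $i$-th junction in group $h$ behind the first segment of the $i$-th junction in group $h-1$. The deadlines of these two segments are separated by the earliest time in group $h$, which we use as the stage boundary. The second segments in group $1$ start new chains.

There are at most $2/\delta^4$ pairs of a shift and a level, so this adds at most $2\delta m+O(1)$ chains. There are $O(m)$ junctions, so only a constant number of distinct stage boundaries is used.

Each resulting chain defines a profile with one stage per segment, and only a constant number of distinct profiles occurs. Let $n_\pi$ count the chains with profile $\pi$. Their pieces form a $0$-realization. ∎

**Lemma 11.** *From a $\delta^3$-realization of a plan of size $n$, one can compute in polynomial time a partition into at most $n$ sets of load at most $1+17\delta$.*

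**Proof.** For each profile $\pi$, build $n_\pi$ chains block by block. In a big stage, give each chain at most one piece. In a block of a small stage, pad with empty pieces to obtain $n_\pi$ pieces. Sort them by decreasing utilization, sort the chains by increasing utilization received in all small stages so far, and match the two lists.

These pieces have utilization at most $3\delta$. By induction, the amounts that any two chains have received in small stages always differ by at most $3\delta$. Each chain is therefore at most $3\delta$ above the average, and the average is bounded by (R3).

Consider a piece in a stage of level $x$. The utilization preceding it on its chain is at most
$$x+2\delta+3\delta+\frac{2}{\delta^2}\,\delta^3=x+7\delta .$$
The four terms bound the earlier budgets, the current budget if the stage is small, the imbalance, and the accumulated tolerances. By (R1), the height is at most $1+15\delta$. By Lemma 9, the load is at most $1+17\delta$. ∎

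**Lemma 12.** *For plans with a constant number of profiles, there is a polynomial-time algorithm that either returns a $\delta^3$-realization or fails. It does not fail if a $0$-realization exists.*

**Proof.** Let $\zeta=\delta^3$ and $\xi=\zeta/6$.

*Vectors.* Consider a block $[a,a')$ in a stage with level $x$ and budget $y$. Put $c=\Gamma-x$, so that $y\le c\le2$. Take the points $t_h=a(1+\xi)^h$ for $h=0,1,\dots$, up to the first one that is at least $a'/\xi$. Represent a task of this block by the vector with coordinates $u_i/y$ and $\mathrm{dbf}(\tau_i,t_h)/(ct_h)$. Its dimension $d$ is constant.

If a piece satisfies (R1) with tolerance $0$, its vector sum is at most $1$ in every coordinate. Conversely, suppose that the sum is at most $1+\xi$. Then the utilization is at most $(1+\xi)y$, and the demand is at most $(1+\xi)^2ct$ up to the last point $t_h$. Beyond that point, (1) bounds the demand by $(1+\xi)ct+(1+\xi)^2ca'\le(1+3\xi)ct$. Hence (R1) holds with tolerance $\zeta$.

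*Signatures.* Choose $\beta$ with $1/\beta$ an integer and $(2d+2)\beta\le\xi/3$. The *direction* of a nonzero $v\in[0,1]^d$ is $v/\|v\|_\infty$, with its coordinates rounded up to multiples of $\beta$. There are at most $K=(1/\beta+1)^d$ directions.

Let $\omega=\beta/K$, and call $v$ *tiny* if $\|v\|_\infty\le\omega$. The *length* of $v$ is $\|v\|_\infty$ rounded up to a multiple of $\omega/N$ if $v$ is tiny, and to a multiple of $\beta\omega$ otherwise. The *signature* of a family of at most $N$ vectors records:

- the number of non-tiny vectors of each direction and length, and
- the total length of the tiny vectors of each direction.

Signatures are additive and take polynomially many values.

Suppose that two families have the same signature and that the first fits in $n$ bins of capacity $1$. Then the second fits in $n$ bins of capacity $1+\xi/3$. To see this, replace every vector by its length times its direction. No coordinate decreases, and each increases by at most $2\beta\|v\|_\infty+\omega/N$. The norms in a bin sum to at most $d$, so each bin grows by at most $2\beta d+\omega$.

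Now exchange the non-tiny vectors one for one. For each direction, distribute the tiny vectors of the second family greedily, so that no bin exceeds its former total length by more than $\omega$. This adds at most $K\omega=\beta$. The total increase is at most $(2d+2)\beta\le\xi/3$, as claimed.

*Dynamic program.* We use the vector scheduling PTAS of Chekuri and Khanna [5]. For fixed dimension and accuracy, it partitions given vectors into $n$ sets in polynomial time, with the largest coordinate sum within a factor $1+\xi/3$ of the optimum.

Scan the tasks in deadline order. For each profile, a state holds the signature of its tasks in the current block and a counter for the current stage. In a big stage, the counter is the number of pieces allotted so far, and it may not exceed $n_\pi$. In a small stage, it is the sum of $\lfloor u_iN/\zeta\rfloor$ over the assigned tasks, and it may not exceed $n_\pi yN/\zeta$. There are polynomially many states. At each position of the scan, we store one partial solution for every reached state.

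The transitions are as follows.

- The next task may be assigned to any profile for which its deadline lies in a block and its vector lies in $[0,1]^d$.
- When the scan leaves a block in which profile $\pi$ has received tasks, try every $n\in\{1,\dots,n_\pi\}$ and run the PTAS on the stored tasks of that block. If all coordinate sums are at most $1+\xi$, keep the resulting pieces and reset the signature. In a big stage, also add $n$ to the counter.
- When the scan leaves a stage, reset its counter.

The scan leaves all blocks after the last task. Every completed solution satisfies (R1)–(R3) with tolerance $\zeta$.

Finally, suppose that a $0$-realization exists. By induction, every state through which it passes is reached. Assigning a task changes the state independently of the stored partial solution. At the end of a block, the stored tasks have the same signature as the tasks of the realization. If the realization uses $n$ pieces there, the PTAS returns coordinate sums of at most $(1+\xi/3)^2\le1+\xi$, so the transition for this $n$ is available. Hence the algorithm does not fail. ∎

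**Proof of Theorem 3.** Enumerate the polynomially many plans whose number of profiles is at most the constant in Lemma 10. Run the algorithm of Lemma 12 on each, and apply Lemma 11 to a successful plan of minimum size. By Lemma 10, the result has at most $(1+14\delta)M^*+O(1)$ sets. Each has load at most $1+17\delta\le1+\epsilon$. ∎
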